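\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Coding Theorem for Original Reed-Solomon Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Ma proved, by averaging over random column multipliers, that sub-field images of generalized Reed-Solomon~(RS) codes achieve the symmetric capacity. We show that over large fields the multipliers can be removed. Let $p$ be a prime, and expand the RS code with evaluation points $1,\alpha,\dots,\alpha^{n-1}$ in the polynomial basis of $\F_{p^m}$. On every $p$-ary memoryless channel and at every rate below the symmetric capacity, the digit error rate of this code tends to zero as $n\to\infty$ and $m/n^2\to\infty$, for every primitive polynomial. If in addition $m/(n^2\ln n)\to\infty$ and $\ln m=o(\sqrt n)$, the frame error rate is exponentially small in $n$ for every primitive polynomial that satisfies an explicit condition, and almost all of them do. Decoding is optimal, and a random coset is used unless the channel is binary-input output-symmetric. Both results also hold for shortened cyclic RS codes, and the first holds for array low-density parity-check codes. The proof reads the parity checks as line sums in the plane and replaces random coding by the growth of entropy under convolution. Full-length RS codes are not covered.
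\end{abstract}

\section{Introduction}
RS codes are usually transmitted digit by digit, so that the channel sees a sub-field image of the code. Zheng and Ma~\cite{ZM} asked whether RS codes achieve capacity in this form, and gave a positive answer for \emph{generalized} RS codes. Their proof, like the earlier average weight enumerator of Retter~\cite{Retter}, multiplies each symbol by an independent random field element. After this step only the maximum distance separable~(MDS) property is needed, and no particular code is identified. For the \emph{original} RS codes, whose multipliers all equal one, the simulations in~\cite[Example~3]{ZM} show a loss that grows with the extension degree $m$. This loss is offered there as the reason why the coding theorem needs multipliers.

Other approaches do not settle the matter. The results on list decoding capacity~\cite{BGM,BCPZZ}, and the passage from list decoding to the $q$-ary symmetric channel~\cite{PSW}, concern noise that leaves a constant fraction of the symbols intact. A binary symmetric channel~(BSC) corrupts almost every symbol. The capacity-achieving codes of~\cite{MT} use RS codes only as constituents of an iterated $(U|U+V)$ construction. The proofs for Reed-Muller and BCH codes~\cite{KKMPSU,RP,AS} use a doubly transitive group acting on the transmitted bits, which is not available here. We know of no published proof that the binary images of a deterministic sequence of RS codes achieve the capacity of the BSC.

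In this paper, we prove a coding theorem for the original RS codes, with the generator matrix and the basis of~\cite{ZM}, in the regime of large $m$. The alphabet size $p$ is prime throughout, and a random coset is used on channels that are not binary-input output-symmetric~(BIOS). The contributions are the following.
\begin{itemize}
\item Coding theorem: If $n\to\infty$ and $m/n^2\to\infty$, the digit error rate vanishes at every rate below the symmetric capacity, for every primitive polynomial (Theorem~\ref{thm1}).
\item Maximum-likelihood~(ML) decoding: If also $m/(n^2\ln n)\to\infty$ and $\ln m=o(\sqrt n)$, the frame error rate is $\exp(-\Omega(n))$ for almost every primitive polynomial (Theorem~\ref{thm2}). On the BSC, the order $n$ of the exponent cannot be improved (Example~\ref{ex1}).
\item Applications: Both theorems hold for shortened cyclic RS codes as well. The first also holds for the array low-density parity-check~(LDPC) codes of Fan~\cite{Fan} with large circulants (Corollary~\ref{cor}).
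\end{itemize}
The range $m=O(n^2)$, which includes the full-length codes, is beyond our method.

The starting point is that, for large $m$, a word is an image on $\Z^2$ and its syndromes are essentially sums along lines with consecutive integer slopes, as in discrete tomography~\cite{HT}. We scan the image along parabolas whose curvature is just below the redundancy $1-k/n$. Near the front of the scan, the code then looks like one fixed two-dimensional code that does not depend on $n$, $m$ or the primitive polynomial. We prove that this local code achieves capacity. The argument follows Hochman's strategy for self-similar measures~\cite{Hochman}: stationarity forbids an entropy gain, while convolution would force one. We combine it with the entropy growth of Lindenstrauss, Meiri and Peres~\cite{LMP} and an inequality of Kaimanovich-Vershik type~\cite{KV}. Hochman's separation hypothesis is replaced by the fact that a translate of a line is a line of the same slope.

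Section~II gives the model and the theorems. Section~III proves Theorem~\ref{thm1}. Section~IV proves Theorem~\ref{thm2} and discusses the hypotheses, and Section~V concludes.

Notation: Entropy and mutual information are to base $p$, whereas $\exp$ and $\ln$ are natural. The Hamming weight $W_H$ counts $p$-ary digits. For $0<x\le1$ we put $\chi(x)=x(1+\ln(p/x))$, so that at most $\exp(n\chi(x))$ vectors in $\F_p^n$ have weight at most $xn$.

\section{The System Model and the Coding Theorems}
\subsection{Original RS Codes}
Let $p$ be a prime, let $f(t)\in\F_p[t]$ be a monic primitive polynomial of degree $m$ with root $\alpha$, and let $q=p^m$. Each element of $\F_q$ is $c(\alpha)$ for a unique $c(t)\in\F_p[t]$ of degree less than $m$. We identify the element with this polynomial, and call its $m$ coefficients the \emph{digits} of the element. For $1\le k<n\le q-1$ and $r=n-k$, the original RS code and the shortened cyclic RS code are
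\begin{align*}
\C_{\rm RS}[n,k]&=\{(u(1),u(\alpha),\dots,u(\alpha^{n-1})):u\in\F_q[x],\ \deg u<k\},\\
\C_{\rm SC}[n,k]&=\Big\{\bm c\in\F_q^n:\sum_{i=0}^{n-1}c_i\alpha^{il}=0\text{ for }1\le l\le r\Big\}.
\end{align*}
We write $\C\subseteq\F_p^N$, $N=nm$, for the $p$-ary image of either code. It has rate $k/n$ and minimum distance greater than $r$.

\subsection{System Model}
Fix a memoryless channel with input alphabet $\F_p$ and an arbitrary output alphabet. Let $I(X;Y)$ be its mutual information under the uniform input. As in~\cite{ZM}, the transmitted word is $\bm X=\bm c+\bm a$, where $\bm c$ is uniform on $\C$ and $\bm a$ is an independent uniform vector in $\F_p^N$ that the receiver knows. The digit error rate~(DER) is the expected fraction of wrong digits of $\bm X$ under digit-wise maximum a posteriori~(MAP) decoding. The frame error rate~(FER) is the probability that ML decoding returns a wrong word. On a BIOS channel, both rates are the same for all $\bm a$. There we may take $\bm a=\bm0$, and the code is fully deterministic.

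\begin{theorem}\label{thm1}
Let $p$ be prime, $0<R<I(X;Y)$ and $\epsilon>0$. There exist $C_0$ and $n_0$ such that, whenever
\[
n\ge n_0,\qquad k\le Rn,\qquad m\ge C_0n^2,
\]
the code $\C$ has ${\rm DER}\le\epsilon$ for every primitive polynomial $f$ of degree $m$.
\end{theorem}

Put $D=2n^2$. We call $f$ \emph{$n$-regular} if there is no nonzero $b(t)\in\F_p[t]$ of degree less than $D$, and no $s\in[D,m-2D]$, such that the coefficients of $t^s,\dots,t^{s+2D-1}$ in $f(t)b(t)$ all vanish.

\begin{theorem}\label{thm2}
Let $p$ be prime and $0<R<I(X;Y)$. There exist $C_0$ and $n_0$ such that, whenever
\begin{equation}\label{range}
n\ge n_0,\qquad k\le Rn,\qquad C_0n^2\ln n\le m\le\exp(\sqrt n/C_0),
\end{equation}
the code $\C$ has ${\rm FER}\le\exp(-n/C_0)$ for every $n$-regular primitive polynomial $f$ of degree $m$. In this range, all but a fraction $p^{-n^2}$ of the primitive polynomials of degree $m$ are $n$-regular.
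\end{theorem}

For instance, both theorems apply with $m=n^3$.

\section{Proof of Main Coding Theorem}
\subsection{Parity Checks as Line Sums}
Let $\mu_i=\min\{i,n-1-i\}$.

\begin{lemma}\label{checks}
There are $\theta\in\{1,-1\}$ and polynomials $v_i(t)=\theta^it^{\nu_i}g_i(t)\in\F_p[t]$ of degree at most $n^2$, with $g_i\equiv1\pmod{t^{\mu_i+1}}$, for which the following holds. For $\bm x\in\F_q^n$, define
\[
\sigma_l(\bm x)=\sum_{i=0}^{n-1}v_i(t)\,t^{il}x_i(t)\in\F_p[t],\qquad 0\le l<r.
\]
Then every $\bm c\in\C$ satisfies $\sigma_l(\bm c)=fb_l$ with $\deg b_l<D$.
\end{lemma}
\begin{proof}
For $\C_{\rm SC}$, take $v_i=t^i$. For $\C_{\rm RS}$, let $\pi_a=\prod_{j=1}^a(1-t^j)$. The Gaussian binomial theorem gives
\[
\pi_{n-1}\prod_{a=0}^{n-2}(t^a-z)=\sum_{i=0}^{n-1}v_iz^i,\qquad
v_i=(-1)^i\,t^{\binom{n-1-i}{2}}\,\frac{\pi_{n-1}}{\pi_i}\cdot\frac{\pi_{n-1}}{\pi_{n-1-i}}.
\]
These $v_i$ have the required form and degree at most $(n-1)^2$. The left side vanishes at $z=t^{l+l'}$ for $0\le l<r$ and $0\le l'<k$. Hence the $r$ checks hold modulo $f$ for the generators $(\alpha^{il'})_i$, and so for all codewords. In both cases $\deg(v_it^{il})<D$, which gives $\deg b_l<D$.
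\end{proof}

Write $\sigma=(\sigma_0,\dots,\sigma_{r-1})$. Place digit $j$ of symbol $i$ at the point $(i,\,j+\nu_i+(r-1)i)\in\Z^2$, and let $\cP$ be the set of these $N$ points. A word $\bm x$ becomes a function on $\Z^2$ that vanishes outside $\cP$. For $0\le l<r$ and $s\in\Z$, the coefficient of $t^s$ in $\sigma_{r-1-l}(\bm x)$ is
\begin{equation}\label{linecheck}
\sum_{i=0}^{n-1}\theta^i\Big(x(i,s+li)+\sum_{d>\mu_i}g_{i,d}\,x(i,s+li-d)\Big),
\end{equation}
where $g_{i,d}$ is the coefficient of $t^d$ in $g_i$. This is a sum along a line of slope $l$, plus terms that lie below the line.

\subsection{Entropy of Line Sums}
This subsection does not involve the code. Let $(X,Y)$ be any pair of finite-valued random variables with $X\in\F_p$, let $h=H(X|Y)$, and fix a rational $\kappa$ with $h<\kappa\le1$. Put independent copies $(X_P,Y_P)$ at the points $P\in\Z^2$.

The \emph{level} of $P=(i,j)$ is $\lambda(P)=j-\kappa i^2/2$. We order the points by level, break ties by $i$, and denote this order by $\prec$. A \emph{line} is a set $L=\{(i,s+li):i\in\Z\}$ with $l,s\in\Z$. Its \emph{apex} is $l/\kappa$, and its \emph{height} is $\Lambda(L)=s+l^2/(2\kappa)$. On $L$ we have
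\begin{equation}\label{parab}
\lambda(i,s+li)=\Lambda(L)-\frac\kappa2\Big(i-\frac l\kappa\Big)^2.
\end{equation}
For a finitely supported $x$, put $S_L(x)=\sum_{(i,j)\in L}\theta^ix(i,j)$. For a set $\cL$ of lines, put $S_\cL=(S_L)_{L\in\cL}$.

Fix an even integer $\omega>0$ such that $\kappa\omega$ is an integer. The map
\[
\Gamma(i,j)=(i+\omega,\ j+\kappa\omega i+\kappa\omega^2/2)
\]
permutes $\Z^2$ and preserves levels, the order $\prec$ and the signs $\theta^i$. It takes each line to a line of the same height and moves the apex by $\omega$. For a positive multiple $w$ of $\omega$ and an integer $U\ge1$, define
\begin{align*}
B(w,U)&=\{(i,j):0\le i<w,\ 0\le\lambda(i,j)<U\},\\
\cL(w,U)&=\{L:\text{the apex of }L\text{ is in }[0,w),\ 0\le\Lambda(L)<U\},\\
A(w,U)&=H\big(S_{\cL(w,U)}(X_{B(w,U)})\,\big|\,Y_{B(w,U)}\big),
\end{align*}
where $X_{B(w,U)}$ is extended by zero. The box has $wU$ points and there are $\kappa wU$ lines. Clearly $A(w,U)\le hwU$. We shall see that this bound is nearly attained. We need a form of the entropy growth in~\cite{LMP}.

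\begin{lemma}\label{growth}
For all $\gamma,\eta\in(0,1)$ there is an integer $J$ with the following property. If $(\xi_\ell,E_\ell)$, $1\le\ell\le J$, are independent pairs with $\xi_\ell\in\F_p$ and $H(\xi_\ell|E_\ell)\ge\gamma$, then $H(\xi_1+\dots+\xi_J|E_1,\dots,E_J)\ge1-\eta$.
\end{lemma}
\begin{proof}
Since $p$ is prime, a nontrivial Fourier coefficient of a law on $\F_p$ has modulus one only if the law is a point mass. By compactness, the modulus is at most some $\rho_0<1$ for all laws of entropy at least $\gamma/2$. The law of $\xi_\ell$ given $E_\ell$ is of this kind with probability at least $\gamma/2$. Thus each nontrivial coefficient of the conditional law of the sum has expected modulus at most $(1-\gamma(1-\rho_0)/2)^J$, which tends to zero.
\end{proof}

\begin{lemma}\label{main}
For every $\varepsilon>0$ there is $U$ such that $A(w,U)\ge(h-\varepsilon)wU$ for all large multiples $w$ of $\omega$.
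\end{lemma}
\begin{proof}
\emph{Step 1: Additivity.} Call a line of height in $[0,U)$ \emph{near} $w_1$ if its apex is within $\sqrt{2U/\kappa}$ of $w_1$. There are at most $(2\sqrt{2\kappa U}+1)U\le4U^{3/2}$ such lines. By~\eqref{parab}, any other line of height in $[0,U)$ has all its points of nonnegative level on the same side of $w_1$ as its apex. Discarding the lines near $w_1$ and using $\Gamma$, we get
\[
|A(w_1+w_2,U)-A(w_1,U)-A(w_2,U)|\le4U^{3/2}.
\]
By Fekete's lemma, $A(U)=\lim_wA(w,U)/w$ exists, and
\begin{equation}\label{local}
|A(w,U)-wA(U)|\le4U^{3/2}.
\end{equation}

Next split $B(w,U+M)$ into $B=B(w,U)$ and the upper part $B^+$. Define
\[
\xi=X_B,\qquad E=\big(Y_B,\ S_{\cL(w,U)}(\xi)\big).
\]
Lines of height less than $U$ miss $B^+$. The other lines of $\cL(w,U+M)$, together with $B^+$, form a vertical translate of $\cL(w,M)$ and $B(w,M)$. The chain rule therefore gives
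\begin{equation}\label{gain}
G:=I\big(\xi;\,S_{\cL(w,U+M)}(\xi+X_{B^+})\,\big|\,E,Y_{B^+}\big)=A(w,U+M)-A(w,U)-A(w,M).
\end{equation}
Since $G\ge0$, the sequence $A(U)$ is superadditive. Hence $a^*=\lim_UA(U)/U=\sup_UA(U)/U\le h$. It suffices to show that $a^*=h$.

\emph{Step 2: A pattern that reveals little.} Suppose that $\varepsilon_0=h-a^*>0$. Put $\eta=(\kappa-h)/2$, take $J$ from Lemma~\ref{growth} with $\gamma=\varepsilon_0/4$, and put $\zeta=\eta/(4J)$. Fix $U$ with $A(U)\ge(a^*-\zeta)U$, and fix a multiple $W$ of $\omega$ with $24\sqrt U\le\varepsilon_0W$. From now on $w\to\infty$ through multiples of $\omega$.

Let $M_0=U\lceil w^{3/2}\rceil$. As $\sqrt{M_0}=o(w)$, \eqref{local} gives $A(w,2M_0)-A(w,M_0)=(a^*+o(1))wM_0$. Write this difference as a sum of $M_0/U$ increments. For some multiple $M\in[M_0,2M_0)$ of $U$, we obtain $A(w,U+M)-A(w,M)\le(a^*+o(1))wU$. For this $M$ and large $w$,
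\begin{equation}\label{small}
G\le2\zeta wU,\qquad w=o(M).
\end{equation}

On the other hand, $\xi$ has positive entropy given $E$ throughout $B$. Let $<$ be the lexicographic order on $\Z^2$, which is invariant under translations, and put $h_P=H(\xi_P|\xi_{<P},E)$. A \emph{block} is the part $B'$ of $B$ in the columns $[sW,(s+1)W)\subseteq[0,w)$, where $s\in\Z$. Condition on $Y_B$ and on $\xi$ outside $B'$. The lines with apex in $[sW,(s+1)W)$ then carry entropy $A(W,U)$. At most $8U^{3/2}$ other lines of $\cL(w,U)$ meet $B'$. Hence, by~\eqref{local},
\begin{equation}\label{block}
\sum_{P\in B'}h_P\ge hWU-A(W,U)-8U^{3/2}\ge\varepsilon_0WU-12U^{3/2}\ge\frac{\varepsilon_0}2WU.
\end{equation}

\emph{Step 3: Translates of the pattern add up to almost uniform noise.} Consider a translation by $(d,\tau)$ with $0\le d<2W$. It raises the level of $(i,j)$ by $\tau-\kappa id-\kappa d^2/2$. For $0\le i<w$ and large $w$, this number lies in $[\tau-3Ww,\tau]$. The translation keeps the slope $l$ of a line and raises its height by $\tau-ld$.

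A \emph{layer} is built as follows. Choose an offset $(d,\tau_0)$ uniformly from the integer points of $[0,2W)\times[0,U)$. For each $\tau\equiv\tau_0\pmod U$ with $4Ww\le\tau<M+4Ww$, place an independent copy of $(\xi,E)$, with $\xi$ translated by $(d,\tau)$. These $M/U$ copies occupy disjoint sets of points, all of nonnegative level. Take $J$ independent layers. Let $\Xi$ be the sum of all copies of $\xi$, and let $F$ consist of all offsets and all copies of $E$.

Let $B^*=B(w+2W,M)$, so that $|B^*|=(1+o(1))wM$. Consider a point $P=(i,j)$ with $2W\le i<w$ and $4Ww+U\le\lambda(P)<M$. There are $(1-o(1))wM$ such points. In each layer, exactly one copy covers $P$. The preimage of $P$ is uniform on the part of $B$ in the columns $(i-2W,i]$, and this part contains a block. By~\eqref{block}, the value of the layer at $P$ has entropy at least $\varepsilon_0/4$, given the offset of the layer, its copies of $E$, and its values at the points $Q<P$. Lemma~\ref{growth} and the chain rule in the order $<$ yield
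\[
H(\Xi_{B^*}|F)\ge(1-\eta-o(1))wM.
\]

Let $\cL=\cL(w,M)$. Then $S_\cL(\Xi)$ is a linear function of $\Xi_{B^*}$. The last point under $\prec$ of a line of slope $l$ lies in column $\lfloor l/\kappa+1/2\rfloor$. Since $\kappa\le1$, distinct lines have distinct last points. For a line of $\cL$ with height at least $1$, this point belongs to $B^*$. The linear function thus has rank at least $\kappa w(M-1)$. Subtracting the dimension of its kernel, we get
\begin{equation}\label{big}
H(S_\cL(\Xi)|F)\ge(\kappa-\eta-o(1))wM.
\end{equation}

\emph{Step 4: The contradiction.} Let $(Z,Y')$ be a new, independent copy of the source on $B(w+2W,3M)$. Only its part on $B^*$ affects $S_\cL$, so $H(S_\cL(Z)|Y')\le h|B^*|$. Denote the $JM/U$ translated copies by $(\xi_\ell,E_\ell)$. By~\eqref{big},
\begin{equation}\label{lower}
I\big((\xi_\ell)_\ell;S_\cL(Z+\Xi)\,\big|\,F,Y'\big)=H(S_\cL(Z+\Xi)|F,Y')-H(S_\cL(Z)|Y')\ge(\eta-o(1))wM.
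\end{equation}
Now fix the offsets. The $\xi_\ell$ are independent given $F$. In the chain rule for the left side, each term can therefore only increase if we condition on all the other copies. This gives the upper bound
\[
\sum_\ell I\big(\xi_\ell;S_\cL(Z+\xi_\ell)\,\big|\,E_\ell,Y'\big).
\]
Consider the term of a copy translated by $(d,\tau)$. The set $B^++(d,\tau)$ lies in $B(w+2W,3M)$. Revealing $Z$ outside this set can only increase the term, since $(Z,Y')$ is independent of $(\xi_\ell,E_\ell)$. Translate everything back by $(d,\tau)$, which multiplies all line sums by the same sign. A line of $\cL$ keeps its apex, and its height becomes $\Lambda-\tau+ld<M$, since $ld\le2Ww<\tau$. So it either belongs to $\cL(w,U+M)$, or has negative height and misses $B\cup B^+$. The term is therefore at most the quantity $G$ in~\eqref{gain}. By~\eqref{small}, the left side of~\eqref{lower} is at most $(JM/U)\cdot2\zeta wU=\eta wM/2$, a contradiction.
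\end{proof}

For an integer $T\ge1$ and $P=(i,j)$, define the \emph{window}
\[
\cW(P)=\{Q=(i',j')\succeq P:\ \lambda(Q)<\lambda(P)+T,\ |i'-i|\le T\}.
\]
A line $L$ is \emph{admissible} for $P$ if $\{Q\in L:Q\succeq P\}$ is a nonempty subset of $\cW(P)$. Its slope then satisfies $|l-\kappa i|\le2T+1$, since otherwise one step along $L$ from a point of the window would raise the level by more than $T$. The \emph{local sums} of $x$ at $P$ are the values $S_L(x_{\cW(P)})$ for admissible $L$.

\begin{lemma}\label{predict}
For every $\varepsilon_1>0$ and all large $T$, the following holds for every $P\in\Z^2$. The digit $X_P$ can be estimated, with error probability at most $\varepsilon_1$, from $Y_{\cW(P)}$ and the local sums of $X$ at $P$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{main} with a small $\varepsilon$, and let $B=B(w,U)$. Remove from $\cL(w,U)$ the lines near $0$ or $w$, and call the remaining set $\cL^\circ$. For large $w$, we have $H(X_B|Y_B,S_{\cL^\circ}(X_B))\le2\varepsilon wU$. Expand this entropy by the chain rule in the order $\prec$. Every class of columns modulo $\omega$ contains a point $P\in B$ whose term is at most $2\omega\varepsilon$.

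In this term, we can subtract the earlier digits from the line sums. We can then drop the earlier pairs $(X_Q,Y_Q)$, which are independent of all that remains. A line of $\cL^\circ$ has all its points of nonnegative level in $B$. So for $T\ge\max\{w,U\}$, the remaining observations are determined by $Y_{\cW(P)}$ and the local sums at $P$. The MAP error probability is at most the conditional entropy in nats, hence at most $2\omega\varepsilon\ln p\le\varepsilon_1$. Vertical translations and powers of $\Gamma$ carry these $\omega$ points to all of $\Z^2$.
\end{proof}

\subsection{From Local Estimates to a Decoder}
We return to the channel. After quantizing, we may assume that its output alphabet is finite and that $I(X;Y)>R$ still holds. We use the familiar sprinkling device: the receiver forms a list from a degraded observation, and selects from the list with the information it held back.

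Independently at each position, the receiver draws $V$ and $\tilde Y$. The digit $V$ is $0$ with probability $1-\vartheta$ and is otherwise uniform on $\F_p$. Independently, $\tilde Y$ equals $Y$ with probability $1-\vartheta$ and is otherwise uniform on the output alphabet. Put $\tilde X=X+V$. Fix $\vartheta>0$ so small that $h=H(\tilde X|\tilde Y)<1-R$. The $N$ pairs $(\tilde X_P,\tilde Y_P)$ are independent and identically distributed, because $\bm a$ is uniform. The receiver knows the coset $\tilde{\bm X}+\C=\bm a+\bm V+\C$.

\begin{lemma}\label{select}
There is $\beta\in(0,1)$, depending only on the channel and $\vartheta$, with the following property. Declare any set of pairs $(\bm x,\bm y)$ to be \emph{good}, and let
\[
\mathcal S=\{\bm x\in\tilde{\bm X}+\C:(\bm x,\tilde{\bm Y})\text{ is good}\}.
\]
Then the receiver can choose $\hat{\bm x}\in\mathcal S$ such that, conditionally on any good value of $(\tilde{\bm X},\tilde{\bm Y})$, each $\bm x\in\mathcal S$ is chosen with probability at most $\beta^{W_H(\bm x-\tilde{\bm X})}$.
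\end{lemma}
\begin{proof}
Given $(\tilde{\bm X},\tilde{\bm Y})$, the list $\mathcal S$ is fixed, and the pairs $(V_P,Y_P)$ are independent with laws
\[
Q(v,y|\tilde x,\tilde y)\propto P_V(v)\,P_{\tilde Y|Y}(\tilde y|y)\,P_{XY}(\tilde x-v,y).
\]
The first two factors are positive. Suppose that two different values of $\tilde x$ give the same law for some $\tilde y$. Then $P_{XY}(x,y)$ is invariant under a nonzero shift of $x$. As $p$ is prime, this forces $I(X;Y)=0$, which is false. Hence the finitely many Bhattacharyya coefficients of these pairs of laws are at most some $\beta\in(0,1)$. Let $\hat{\bm x}$ maximize $\prod_PQ(V_P,Y_P|x_P,\tilde Y_P)$ over $\mathcal S$, and apply the Bhattacharyya bound.
\end{proof}

The decoder outputs $\hat{\bm x}-\bm V$, or an arbitrary word if $\mathcal S$ is empty. Its error rates are upper bounds on the DER and the FER. It remains to choose the good pairs.

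Fix a rational $\kappa\in(h,1-R)$, put $\delta=(1-R-\kappa)/4$, and let $\cE$ be the set of integers in $[\delta n,2\delta n+1]$. Given $\varepsilon_1>0$, take $T\ge\lceil4/\kappa\rceil$ from Lemma~\ref{predict} for the source $(\tilde X,\tilde Y)$. For $e\in\cE$, the shear $(i,j)\mapsto(i,j+ei)$ adds $e$ to all slopes. It carries the notions of Section~III-B to the level $\lambda_e(i,j)=j-\kappa i^2/2-ei$, the order $\prec_e$, the windows $\cW_e(P)$ and their local sums. Lemma~\ref{predict} holds for these as well.

Let $n_1=\lceil\sqrt n\rceil$. Call column $i$, and its points, \emph{inner} if $n_1\le i\le n-1-n_1$, and \emph{outer} otherwise. Let $\psi(i)$ be the squared distance from $i$ to the set of inner columns. The \emph{$e$-scan} visits $\cP$ in increasing order of $\lambda_e(i,j)-\psi(i)$, with ties broken by $i$.

\begin{lemma}\label{scan}
Let $n$ be large, $e\in\cE$, $P\in\cP$ and $\bm x\in\F_p^N$. Then $\sigma(\bm x)$ and the digits visited before $P$ in the $e$-scan determine $x_P$ if $P$ is outer, and determine the local sums of $\bm x$ at $P$ if $P$ is inner.
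\end{lemma}
\begin{proof}
Let $P=(i,j)$. All slopes used below are $\kappa i+e+O(\sqrt n)$. They lie in $[0,r)$ by the choice of $\delta$, so the checks~\eqref{linecheck} are available.

Suppose that $P$ is outer. The convex function $\Phi(i)=\kappa i^2/2+ei+\psi(i)$ has second difference $\kappa+2$ at $i$. Choose an integer $l$ strictly between $\Phi(i)-\Phi(i-1)$ and $\Phi(i+1)-\Phi(i)$. Every other point on or below the line of slope $l$ through $P$ has a smaller value of $j-\Phi(i)$, and is visited earlier. So~\eqref{linecheck} gives $x_P$.

Suppose that $P$ is inner and $L$ is admissible. Since $\psi\ge0=\psi(i)$, every $Q\prec_eP$ in $\cP$ is visited before $P$. A point of $L$ outside $\cW_e(P)$ precedes $P$ under $\prec_e$, and so do the points below it. If a point of $L$ in column $i'$ lies in $\cW_e(P)$, then $\mu_{i'}\ge n_1-T\ge T$. The extra terms of~\eqref{linecheck} in that column then have level less than $\lambda_e(P)$. Thus all terms of~\eqref{linecheck} outside $L\cap\cW_e(P)$ are known.
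\end{proof}

For an inner $P$, let $\hat x^e_P(\bm x,\bm y)$ be the MAP estimate of $x_P$, for the source $(\tilde X,\tilde Y)$ on $\cP$, from the local sums and from $\bm y$ on $\cW_e(P)\cap\cP$. Its error probability is at most $\varepsilon_1$ even if the window is not contained in $\cP$, because an estimator could fill the missing positions with samples of its own. Define the \emph{innovation} $\bm z^e(\bm x,\bm y)$ by $z^e_P=x_P-\hat x_P^e$ for inner $P$, and $z_P^e=0$ for outer $P$. By Lemma~\ref{scan} and induction along the scan,
\begin{equation}\label{inj}
\sigma(\bm x),\ \bm y\ \text{and}\ \bm z^e(\bm x,\bm y)\ \text{determine}\ \bm x.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}
Fix one $e\in\cE$, and call $(\bm x,\bm y)$ good if $W_H(\bm z^e(\bm x,\bm y))\le\sqrt{\varepsilon_1}N$. By Markov's inequality, $(\tilde{\bm X},\tilde{\bm Y})$ is good with probability at least $1-\sqrt{\varepsilon_1}$. By Lemma~\ref{checks}, $\sigma$ takes at most $p^{rD}\le p^{2N/C_0}$ values on a coset of $\C$. So~\eqref{inj} gives $|\mathcal S|\le p^{2N/C_0}\exp(N\chi(\sqrt{\varepsilon_1}))$. Applying Lemma~\ref{select} to the words at distance at least $\epsilon N/2$ from $\tilde{\bm X}$, we obtain
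\[
{\rm DER}\le\sqrt{\varepsilon_1}+\frac\epsilon2+\Big(p^{2/C_0}\exp\big(\chi(\sqrt{\varepsilon_1})\big)\,\beta^{\epsilon/2}\Big)^N.
\]
Choose $\varepsilon_1$ small and $C_0$ large, so that $\sqrt{\varepsilon_1}\le\epsilon/4$ and the base of the last term is less than one. Then choose $n_0$ large. This proves Theorem~\ref{thm1}.\hfill$\square$

The proof used only the linearity of $\C$ and the conclusion of Lemma~\ref{checks}. In particular, $f$ need not be irreducible. Taking $f=t^m-1$ and $v_i=1$ gives the following result for the array codes of~\cite{Fan}.

\begin{corollary}\label{cor}
Let $\mathbf P$ be the cyclic shift matrix of order $m$. Under the conditions of Theorem~\ref{thm1} on $p,R,n,k$ and $m$, the LDPC code over $\F_p$ with parity-check matrix $(\mathbf P^{il})_{0\le l<n-k,\ 0\le i<n}$ has rate at least $k/n$ and ${\rm DER}\le\epsilon$.
\end{corollary}

\section{ML Decoding of Original RS Codes}
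To bound the FER, we must also control competitors at distance $o(N)$ from the transmitted word. We describe such a competitor by its innovation where it differs in many digits, and by a two-line test where it differs in few. The test is of the kind used in verification decoding~\cite{LM}. Averaging over the tilt $e$ keeps a sparse difference from defeating the test often.

Cut each column of $\cP$ into \emph{cells} of $n$ consecutive points, the last of which may be shorter. In this section, a pair $(\bm x,\bm y)$ is \emph{good} if, for every $e\in\cE$, the innovation $\bm z^e(\bm x,\bm y)$ has at most $2\varepsilon_1n$ nonzero digits in every cell.

\subsection{Counting the Competitors}
\begin{lemma}\label{count}
For every $\eta>0$ there is $\varepsilon_1>0$ such that the following holds for all large $C_0$, with $n_0$ large in terms of $C_0$. Assume~\eqref{range}, and let $f$ be $n$-regular. Then, for all $\bm x$, $\bm y$ and $\Delta\ge1$, at most $\exp(\eta\Delta)$ codewords $\bm c\in\C$ of weight $\Delta$ make $(\bm x+\bm c,\bm y)$ good.
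\end{lemma}
\begin{proof}
We give each such $\bm c$ a prefix-free description of length at most $\eta\Delta$ nats. Implied constants depend only on $p$, $\kappa$ and $\delta$. We have $\Delta>r\ge\kappa n$, and for large $n_0$ we have $1\le\ln N\le2\sqrt n/C_0$. Hence any $O(1+\Delta/\sqrt n)$ items, each of length $O(\ln N)$, have total length $O(\Delta/C_0)$.

\emph{The syndrome.} Form $\lfloor m/(3D)\rfloor$ disjoint slabs, the $s$-th of which consists of the digits with indices in $[3Ds,3D(s+1))$ of all $n$ symbols. Some slab contains at most $6D\Delta/m$ nonzero digits of $\bm c$. Record its index, and the positions and values of these digits. This takes $O(\ln N+\Delta n^2\ln n/m)=O(\Delta/C_0)$ nats. As $\deg(v_it^{il})<D$, the slab determines the coefficients of $\sigma_l(\bm c)=fb_l$ with indices in $[3Ds+D,3Ds+3D)$. By $n$-regularity, these determine $b_l$. So $\sigma(\bm c)$ and $\sigma(\bm x+\bm c)$ are known.

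\emph{The two-line test.} Let $\rho=\lceil4/\kappa\rceil\le T$. For an inner point $P=(i,j)$ and $e\in\cE$, consider the lines through $P$ with slopes
\[
l^+=\lceil\kappa i\rceil+e+1,\qquad l^-=\lfloor\kappa i\rfloor+e-1.
\]
Moving $d$ columns from $P$ along a line of slope $l$ changes $\lambda_e$ by $d(l-\kappa i-e)-\kappa d^2/2$. For $l=l^\pm$, this is less than $2/\kappa$, and it is negative unless $0\le\pm d\le\rho$. So both lines are admissible. Their local sums for $\bm c$ are $\theta^ic_P$ plus terms from the respective \emph{arms}
\[
\{P+(d,dl^+):1\le d\le\rho\},\qquad\{P-(d,dl^-):1\le d\le\rho\}.
\]
If the two sums agree, the test guesses that $c_P$ is $\theta^i$ times their common value. Otherwise it guesses $0$. The guess is correct if at most one of the three sets, $\{P\}$ and the two arms, meets the support of $\bm c$.

For a cell $\cK$, let $\Delta_\cK$ be the number of support points within $\rho$ columns and $\rho n$ rows of some point of $\cK$. Then $\sum_\cK\Delta_\cK\le C_1\Delta$, where $C_1=(2\rho+1)(2\rho+2)$. Let $N_\cK(e)$ be the number of inner points of $\cK$ at which the test fails. A failure at $(i,j)$ requires two support points in different columns, among $P$ and its arms. Each has the form $(i+d,\ j+d(e+c_d))$, where $c_d$ depends only on $i$ and $d$. Since the cell fixes $i$, the two points determine $e$ and $j$. Therefore
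\begin{equation}\label{pairs}
\frac1{|\cE|}\sum_{e\in\cE}N_\cK(e)\le\frac{\Delta_\cK^2}{\delta n}.
\end{equation}

\emph{The rest of the description.} Let $\gamma\in(0,1)$ be small. Call $\cK$ \emph{heavy} if $\Delta_\cK\ge\gamma n$, \emph{light} if $\Delta_\cK<\sqrt n$, and \emph{medium} otherwise. These classes do not depend on $e$. Record $e$, and list the at most $C_1\Delta/\sqrt n$ cells that are not light, together with their values $\Delta_\cK$. Then record the following. Rounding costs $O(1)$ for each listed cell, which is absorbed in the term $O(\Delta/C_0)$.
\begin{itemize}
\item In each heavy cell, record $\bm z^e(\bm x+\bm c,\bm y)$. There are at most $C_1\Delta/(\gamma n)$ heavy cells and the pair is good, so this takes at most $C_1\Delta\chi(2\varepsilon_1)/\gamma$ nats.
\item In each medium cell, record the difference between $\bm c$ and the guesses of the test. With $u=\Delta_\cK/n$, use the Shannon code of the product law that gives relative weight $1$ to zero and $u^2/(p-1)$ to each nonzero digit. The length is at most $N_\cK(e)\ln(p/u^2)+nu^2$. By~\eqref{pairs}, its average over $e$ is at most $\chi_1(\gamma)\Delta_\cK$, where
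\[
\chi_1(\gamma)=\sup_{0<u\le\gamma}u\big(1+\delta^{-1}\ln(p/u^2)\big).
\]
\item In the light cells, list the positions at which the test fails, with the correct values. By~\eqref{pairs}, the average number of entries is at most $C_1\Delta/(\delta\sqrt n)$.
\end{itemize}
These data determine $\bm c$ along the $e$-scan, by Lemma~\ref{scan}. An outer digit is forced. An inner digit in a heavy cell is found from the local sums of $\bm x+\bm c$ and the innovation. Any other digit is found from the test and its correction.

For some $e\in\cE$, the total length is at most its average, and hence at most
\[
\big(C_1\chi_1(\gamma)+C_1\chi(2\varepsilon_1)/\gamma+O(1/C_0)\big)\Delta.
\]
The constant $C_1$ does not depend on $T$, and $\chi_1(\gamma)\to0$ as $\gamma\to0$. Choosing $\gamma$, $\varepsilon_1$ and $C_0$ in this order makes the length at most $\eta\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
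Apply Lemma~\ref{count} with $\eta=\frac12\ln(1/\beta)$. The digit $z^e_P(\tilde{\bm X},\tilde{\bm Y})$ is nonzero with probability at most $\varepsilon_1$, and it depends only on the pairs in $\cW_e(P)$. Points of one column that are at least $T$ apart have disjoint windows. Split each cell into $T$ residue classes and apply Hoeffding's inequality to each class. For large $n$, the pair $(\tilde{\bm X},\tilde{\bm Y})$ fails to be good with probability at most $|\cE|NT\exp(-\varepsilon_1^2n/T)$. Lemmas~\ref{select} and~\ref{count} now give
\[
{\rm FER}\le|\cE|NT\exp(-\varepsilon_1^2n/T)+\sum_{\Delta>r}\beta^{\Delta/2}.
\]
Since $\ln N=O(\sqrt n)$ and $r\ge(1-R)n$, this is at most $\exp(-n/C_0)$ when $C_0$ and $n_0$ are large.

It remains to count the polynomials that are not $n$-regular. Fix $b$ and $s$ as in the definition, and let $t^d$ be the lowest power in $b$. For $s\le s'<s+2D$, the coefficient of $t^{s'}$ in $fb$ is a nonzero multiple of $f_{s'-d}$ plus a combination of earlier coefficients of $f$, and $0<s'-d<m$. So the $2D$ equations hold for a fraction $p^{-2D}$ of the monic polynomials of degree $m$. By the union bound, at most $mp^{m-D}$ monic polynomials are not $n$-regular. There are $\varphi(q-1)/m$ primitive polynomials, and Euler's function satisfies $\varphi(x)\ge x/(1+\log_2x)$. The exceptional fraction is therefore $O(m^3p^{-2n^2})$, which is at most $p^{-n^2}$ in the range~\eqref{range}. This proves Theorem~\ref{thm2}.\hfill$\square$

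Regularity was used only to describe $\sigma(\bm c)$. For an arbitrary primitive polynomial, the same FER bound thus holds for the subcode $\{\bm c\in\C:\sigma(\bm c)=0\}$, whose rate is at least $k/n-2n^2/m$.

\subsection{Examples}
For each $0\le j<m$, the constant message $u(x)=\alpha^j$ gives a word $\bm c^{(j)}$ in the image of $\C_{\rm RS}$. It has a one in digit $j$ of every symbol and zeros elsewhere. These words show why some of the hypotheses are needed.

\begin{example}\label{ex1}
Consider $\C_{\rm RS}$ on a BSC with crossover probability $\varepsilon\in(0,1/2)$. ML decoding fails if all $n$ bits in the support of some $\bm c^{(j)}$ are flipped. The supports are disjoint, so
\[
{\rm FER}\ge1-(1-\varepsilon^n)^m\ge\varepsilon^n.
\]
Hence the exponent in Theorem~\ref{thm2} has the correct order, and that theorem needs some upper bound on $m$. For fixed $n$, the FER tends to one as $m$ grows. The bound also increases when $m$ grows with $N=nm$ fixed, which agrees with the trend observed over erasure channels in~\cite[Example~3]{ZM}. Theorem~\ref{thm2} shows that a large field does not by itself cause a gap to capacity.
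\end{example}

\begin{example}
The theorem in~\cite{ZM} allows $p$ to be a prime power, but ours cannot. Let $p=4$, and let the channel output the class of its input modulo $\F_2\subset\F_4$, so that $I(X;Y)=1/2$. Adding $\bm c^{(j)}$ does not change the output. Every digit of the image of $\C_{\rm RS}$ is therefore decoded wrongly with probability at least $1/2$, at every positive rate.
\end{example}

\section{Conclusions}
For prime $p$, the $p$-ary images of the original and the shortened cyclic RS codes achieve the symmetric capacity without multipliers over large fields. The DER vanishes for every primitive polynomial when $n\to\infty$ and $m/n^2\to\infty$. The FER vanishes for almost every primitive polynomial in the range~\eqref{range}. The proof gives no useful value of $n_0$ and no polynomial-time decoder. The restriction on $m$ enters through the $p^{rD}$ possible quotients in the reduction modulo $f$. When $m=O(n^2)$, the cost of describing them is no longer negligible, and a different argument is required.

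\end{document}
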